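# Computing Reciprocal Roots and Quotients in $O(\log\log w)$ Word Instructions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Fast Reciprocal Square Root Algorithm and its generalisation to rational powers obtain a rough value from the bit pattern of the argument, and improve it by polynomial refinement. Whatever its constants, exact refinement of this kind needs $\Omega(\log w)$ multiplications to reach $w$ bits. This paper shows that using bit manipulation inside the refinement reduces the cost exponentially. On a machine with unit-cost addition, subtraction, multiplication, shifts and bitwise AND on $w$-bit words, any fixed rational power can be computed with correct rounding in $O(\log\log w)$ instructions, for positive normal arguments and normal results. The code has no divisions, branches or tables, and uses $O(\log\log w)$ precomputed constants which depend on $w$. The same bound holds for integer division, integer roots of fixed order and inversion modulo $2^w$. For fixed $\varepsilon>0$, a constant number of instructions gives $w^{1-\varepsilon}$ bits of $e^x$, $\ln x$ and $x^y$ on reduced ranges. The main tool evaluates a polynomial of high degree at long integer arguments in constantly many instructions. The bounds are asymptotic, and no matching lower bound is claimed.

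## 1 Introduction

The Fast Reciprocal Square Root (FRSR) algorithm evaluates $1/\sqrt{x}$ on a machine which can multiply quickly but cannot quickly divide or extract roots. A shift and a "magic constant" supply the first few bits, and Newtonian iteration supplies the rest. Day [2023] extended the method to every power $x^{-a/b}$ and to refinement polynomials of any degree, and found the optimal constants under exact arithmetic.

Behind this work lies the question of how few instructions such a function needs. Tuning the constants and degrees cannot change the order of growth, because a multiplication at most doubles the degree of a polynomial. Filling a $w$-bit word in this way takes $\Theta(\log w)$ instructions. To our knowledge, no smaller order has been obtained without a division instruction or large tables, even for the reciprocal.

We show that $O(\log\log w)$ instructions suffice, given bitwise AND and constants precomputed for the word length. The result covers every Lipschitz function on a box which has a quadratically convergent polynomial iteration with rational coefficients (Theorem 1). It yields correctly rounded rational powers and exact integer division (Theorem 2). In particular, the division instruction of a word RAM can be replaced by multiplications and bit operations at a slowdown of $O(\log\log w)$. If $w^{1-\varepsilon}$ bits are enough, the cost is constant, even for a variable real exponent in a bounded range (Theorem 3).

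The saving comes from the part of the word which Newton's method leaves idle. While only $n\ll w$ bits are known, there is room for a Fourier transform of the approximation. We compute this transform, apply many refinement steps to it and transform back, all in constantly many instructions.

## 2 Related Work

Blinn [1997] described the coarse approximation for general powers. Lomont [2003], Walczyk et al. [2021] and Day [2023], among others, optimised the constants. Bshouty et al. [1997], strengthening Mansour et al. [1989], proved that $n$ bits of a square root require $\Omega(\log n)$ steps, even with division, floor and Boolean operations. Their programs start from the constants $0$ and $1$ only, so the bound does not apply to magic constants.

Constant-time methods are known when stronger resources are available. Mansour, Schieber and Tiwari, and also Bshouty, evaluate a fixed polynomial in constantly many operations on long integers; see Lürwer-Brüggemeier and Ziegler [2007]. That method divides by a quantity depending on the argument, which is the operation we wish to avoid. Grandjean and Jachiet [2022] obtain quotients and roots in constant time from tables with $2^{\Omega(w)}$ entries.

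Division and the elementary functions have threshold circuits of constant depth and polynomial size [Beame et al. 1986; Reif and Tate 1992; Hesse et al. 2002]. Packing techniques in the style of Fredman and Willard [1993] turn such circuits into constant-time code for $w^{\delta}$ bits, for some small $\delta>0$. We regard this as folklore and prove the form we need; see Brodnik et al. [1997] for related circuit simulations. Starting from $w^\delta$ bits still leaves $\Theta(\log w)$ Newton steps.

The closest earlier result is that of Reif and Tate [1990], whose Boolean division circuits have the size of a multiplier and depth $O(\log n\log\log n)$. We take from them the plan of $O(\log\log n)$ refinements of decreasing order, and from Reif [1986] the use of a Fourier transform for powering. Their refinement is a Boolean circuit of logarithmic depth. Our contribution is to perform it in constantly many word instructions (Proposition 5). For this we use the transform identity of Bluestein [1970], realised by an integer multiplication as in Harvey et al. [2016]. We also use a replicate, mask and reduce pattern resembling the bit reversal in HAKMEM [Beeler et al. 1972].

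## 3 Standard algorithm

Let $L$ be the piecewise linear function which agrees with $\log_2$ at the powers of two. Day's algorithm for $x^{-a/b}$, with $a,b\in\mathbb Z^+$, computes

$$y_0=L^{-1}\!\left(\frac{c-aL(x)}{b}\right),\qquad y_{i+1}=y_i\,p_i(x^ay_i^b),$$

for a constant $c$ and polynomials $p_i$. Appendix A recalls why $n$ correct bits require $\log_2 n-O(1)$ multiplications. The simplest refinement is Newton's:

$$\Phi(x,y)=y+\frac{y\,(1-x^ay^b)}{b}. \tag{1}$$

We shall use only its quadratic convergence. Throughout, $|\cdot|$ is the maximum norm and $\log$ is to base $2$.

**Definition.** A Lipschitz function $f:[1,2]^k\to\mathbb R^l$ is *refinable* if there are a polynomial map $\Phi$ with rational coefficients and a constant $C\geqslant1$ such that

$$|y-f(x)|\leqslant 1/C\quad\Longrightarrow\quad|\Phi(x,y)-f(x)|\leqslant C\,|y-f(x)|^2 . \tag{2}$$

The map (1) fixes $y=x^{-a/b}$, and its $y$-derivative vanishes there. Taylor's theorem therefore shows that $x^{-a/b}$ is refinable. More generally, every continuous branch of simple roots of a rational polynomial equation on $[1,2]^k$ is a component of a refinable function (Appendix B).

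## 4 Analysis and Generalisation

### 4.1 Programs and their width

Our machine has unsigned $w$-bit words. Its instructions are addition, subtraction and multiplication modulo $2^w$, left and right shifts, and bitwise AND. All code is straight-line. Its constants may depend on $w$ and on the function being computed, but not on the argument.

It is convenient to ignore word boundaries at first. A *program* is a sequence of exact operations on non-negative integers, each of the form

$$x+y,\qquad x-y\ \ (\text{where }x\geqslant y),\qquad xy,\qquad\lfloor x/2^s\rfloor\ \ (s\text{ constant}),\qquad x\mathbin{\&}y .$$

Operands may be constants. The *length* of a program is its number of operations, and its *width* is the greatest bit length of any number occurring in it. A program is *scalar* if every multiplication has a constant operand.

A program of length $\ell$ and width $O(w)$ takes $O(\ell)$ machine instructions. To see this, split each number into $O(1)$ limbs of $\lfloor w/3\rfloor$ bits and use schoolbook arithmetic.

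For $x,y<2^k$, the number $\lfloor(2^k+x-y)/2^k\rfloor$ is $1$ if $x\geqslant y$ and $0$ otherwise. Multiplying it by $2^k-1$ gives a mask. We can thus select among constantly many cases without branching.

We write

$$\langle x_i\rangle_K=\sum_i x_i2^{iK},$$

with indices starting at $0$. When every $x_i<2^K$, we call the $x_i$ the *fields* of this number.

**Lemma 1.** *Each of the following has a scalar program of length $O(1)$. In (b) and (c) the index runs over $0\leqslant i<r$.*

*(a) The quotient and remainder of $x<2^k$ by a constant $M\geqslant1$, in width $O(k)$.*

*(b) Spreading $\langle x_i\rangle_\beta$ to $\langle x_i\rangle_\tau$, in width $O(r\tau)$, provided that all $x_i<2^\beta$ and $\tau\geqslant(r+1)\beta$.*

*(c) Gathering $\langle x_i\rangle_\tau$ to $\langle x_i\rangle_\beta$, in width $O(r\tau)$, provided that $\beta<\tau$ and $\langle x_i\rangle_\beta<2^{\tau-1}$. Here the $x_i$ may exceed $2^\beta$.*

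*Proof.* Part (a) is standard [Granlund and Montgomery 1994]. We may assume $M\leqslant2^k$. Then $x\lceil2^{2k}/M\rceil/2^{2k}$ lies in $[x/M,(x+1)/M)$, so its floor is the quotient.

For (b), multiply by $\sum_{i<r}2^{i(\tau-\beta)}$. This lays down $r$ disjoint copies of the input. In copy $i$ the field $x_i$ begins at bit $i\tau$, and one mask retains just these fields.

For (c), reduce modulo $2^\tau-2^\beta$. This modulus is at least $2^{\tau-1}$, and it makes $2^\tau$ congruent to $2^\beta$. ∎

### 4.2 Working on many fields at once

Scalar programs are useful because they can be run in every field of a number simultaneously.

**Lemma 2.** *Suppose that $F$ has a scalar program of length $\ell$ and width at most $CK$, where $C$ is a positive integer, and that its argument and value are below $2^K$. Then the map $\langle x_j\rangle_K\mapsto\langle F(x_j)\rangle_K$ on $N$ fields has a scalar program of length $O(C\ell)$ and width at most $(N+C)K$.*

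*Proof.* First let $C=1$. Leave the constant multipliers unchanged, and repeat every other constant operand in all $N$ fields. Follow each right shift by a mask which removes the bits that crossed a field boundary. Every intermediate value of the original program lies in $[0,2^K)$, so no carry or borrow crosses a boundary.

For general $C$, a shift and a mask isolate the fields with $j$ in one residue class modulo $C$. Treat these as fields of width $CK$. Do this for each class, shift the results back and add them. ∎

### 4.3 Arithmetic on short numbers

A *threshold gate* with input bits $u_i$ outputs $1$ exactly when $\sum A_iu_i\geqslant\theta$, for integers $A_i,\theta$. We say that a circuit of such gates has *size at most $r$*, where $r\geqslant2$, if it has at most $r$ inputs and gates in total, and $|\theta|+\sum|A_i|\leqslant r$ at each gate. We use the following published result.

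**Fact** [Beame et al. 1986; Hesse et al. 2002]. *The sum of $k$ integers of $k$ bits, their product, and the quotient and remainder of two $k$-bit integers can all be computed by threshold circuits of constant depth and size $k^{O(1)}$. The circuits can be constructed in polynomial time.*

**Lemma 3.** *A threshold circuit of depth $D$ and size at most $r$ has a scalar program of length $O(D)$ and width $O(r^3)$. The input and output are each held as the consecutive bits of one integer.*

*Proof.* Keep a state of $r$ bits, with one position for each input and each gate. In one round, retain the inputs and recompute every gate from the current state. After $D$ rounds all gates are correct. One further round moves the outputs to the lowest positions and clears the rest. Each round replaces the state $(u_i)$ by $(v_g)$, where $v_g=1$ exactly when $\sum_iA_{gi}u_i\geqslant\theta_g$. It suffices to perform one round.

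Put $\sigma=r+1$ and spread the state to $U=\langle u_i\rangle_\sigma$. Define the two constants

$$A^{\pm}=\sum_{g,i<r}\max(\pm A_{gi},0)\;2^{\sigma(2rg+r-1-i)} .$$

Let $G$ be the constant with $2r^2$ fields of width $\sigma$, in which field $2rg+r-1$ is $2^r-\theta_g$ and every other field is $2^r$.

Expand $G+UA^+-UA^-$ in powers of $2^\sigma$. Gate $g$ contributes only to the coefficients numbered $2rg,\dots,2rg+2r-2$. Hence every coefficient lies in $[2^r-r,2^r+r]$, and the coefficients are the fields of the result. Field $2rg+r-1$ equals

$$2^r-\theta_g+\sum_iA_{gi}u_i ,$$

and its top bit is $v_g$. A shift and a mask give $\langle v_g\rangle_{2r\sigma}$, which we gather to $\langle v_g\rangle_1$. ∎

The polynomial loss of width makes Lemma 3 unsuitable for long numbers. We shall apply it only to individual Fourier coefficients.

### 4.4 A Fourier transform in constant length

**Lemma 4.** *There is an absolute constant $c_1$ with the following property. Let $N,Q\geqslant2$, let $\omega$ be a unit modulo $Q$, let $B$ be the bit length of $NQ^2$, and let $K\geqslant B^{c_1}$. Then the map*

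$$\langle a_j\rangle_K\longmapsto\Big\langle\sum_{j<N}a_j\omega^{jk}\bmod Q\Big\rangle_K\qquad(0\leqslant j,k<N,\quad 0\leqslant a_j<Q)$$

*has a scalar program of length $O(1)$ and width at most $3NK$.*

*Proof.* First we show how to *scale* a vector. This means replacing each field $a_j<2^B$ by $a_j\gamma_j\bmod Q$, for prescribed constants $\gamma_j<Q$. Adding $2^B\langle\gamma_j\rangle_K$ places $\gamma_j$ beside $a_j$. By the Fact and Lemma 3, the map $(a,\gamma)\mapsto a\gamma\bmod Q$ has a scalar program of constant length and width $B^{O(1)}$. For large enough $c_1$, Lemma 2 applies it to all fields.

With $\binom i2=i(i-1)/2$ for every integer $i$, Bluestein's identity takes the form

$$jk=\binom{j+1}2+\binom k2-\binom{k-j}2 . \tag{3}$$

Scale by $\omega^{\binom{j+1}2}$ to obtain fields $a_j'$. Multiply the result by the single constant $\langle h_i\rangle_K$, where

$$h_i=\omega^{-\binom{i-N+1}2}\bmod Q,\qquad0\leqslant i\leqslant2N-2 .$$

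Each convolution sum is below $NQ^2<2^B$, so no carries occur. For $0\leqslant k<N$, field $N-1+k$ of the product is congruent modulo $Q$ to $\sum_ja_j'\omega^{-\binom{k-j}2}$. Extract these $N$ fields with a shift and a mask, and scale by $\omega^{\binom k2}$. By (3), this is the required transform. ∎

### 4.5 Evaluating a polynomial at long arguments

To transform a $d$-bit integer we must first move its bits into separate fields. Doing so with Lemma 1(b) would take width of order $d^2$, which is too great. However, the bits need not stay in order. We use a much cheaper rearrangement, which permutes their positions by an automorphism of a cyclic group and is therefore compatible with cyclic convolution.

**Proposition 5.** *There is an absolute constant $c_2$ with the following property. Let $d\geqslant1$ and $m\geqslant\max(2,\log d)$ be integers. Let $P$ be a polynomial in $m$ variables, of total degree at most $m$, with at most $m$ terms, whose coefficients are non-negative integers below $2^m$. Then the map*

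$$\langle x_i\rangle_d\longmapsto P(x_0,\dots,x_{m-1})\qquad(0\leqslant x_i<2^d)$$

*has a scalar program of length at most $c_2$ and width at most $d\,m^{c_2}$.*

*Proof.* **Parameters.** By Bertrand's postulate there is a prime $q$ with $m(d+3)<q\leqslant2m(d+3)$. Put $N=q-1$. Then

$$P(x_0,\dots,x_{m-1})<m2^m2^{md}<2^N-1, \tag{4}$$

so it suffices to find this value modulo $2^N-1$.

Let $Q$ be the least power of $q$ exceeding $m2^md^m$. Since $\log d\leqslant m$, we have $\log N=O(m)$, and the bit length $B$ of $NQ^2$ is $O(m^2)$.

Let $g$ be a primitive root modulo $q$, and put $\omega=g^{Q/q}\bmod Q$. Then $\omega^N\equiv1\pmod Q$ and $\omega\equiv g\pmod q$. For $0<j<N$ the number $\omega^j-1$ is therefore a unit modulo $Q$, and so

$$\sum_{k<N}\omega^{jk}\equiv0\pmod Q. \tag{5}$$

The number $N$ is also a unit modulo $Q$.

By the Fact and Lemma 3, the map

$$\langle z_i\rangle_B\longmapsto N^{-1}P(z_0,\dots,z_{m-1})\bmod Q \tag{6}$$

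has a scalar program of absolutely bounded length and width $m^{O(1)}$. Choose a prime $K=m^{O(1)}$ which does not divide $N$, and which exceeds this width, $mB$ and $B^{c_1}$. Such a prime exists by Chebyshev's estimates, since $N$ has only $O(m)$ prime factors.

**Separating the bits.** Given $x<2^d$, compute

$$\Big(x\sum_{r<K}2^{rN}\Big)\ \mathbin{\&}\ \sum_{j<N}2^{jK}. \tag{7}$$

The product consists of $K$ copies of $x$, each padded to $N$ bits. Hence (7) equals $\langle\xi_j\rangle_K$, where $\xi_j$ is bit number $jK\bmod N$ of $x$. Since $K$ is coprime to $N$, each bit of $x$ occurs exactly once. The polynomial $X(T)=\sum_{j<N}\xi_jT^j$ therefore satisfies

$$X(2^K)\equiv x\pmod{2^N-1},\qquad X(1)\leqslant d. \tag{8}$$

As a small illustration, take $N=4$, $K=3$ and $x=3$. Then (7) is `0x333 & 0x249`, which is $513\equiv3\pmod{15}$.

Let $X_i$ be the polynomial obtained in this way from $x_i$, and define

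$$Y(T)=\sum_{j<N}y_jT^j=P\big(X_0(T),\dots,X_{m-1}(T)\big)\bmod(T^N-1).$$

The $y_j$ are non-negative integers. By (8), their sum $Y(1)$ is at most $m2^md^m<Q$. Since $(2^K)^N\equiv1$ modulo $2^N-1$, equation (8) also gives

$$Y(2^K)\equiv P(x_0,\dots,x_{m-1})\pmod{2^N-1}. \tag{9}$$

**The program.** Put $\tau=3NK$, which is at least $(m+1)d$.

1. Spread the input to $\langle x_i\rangle_\tau$.
2. Using Lemma 2, apply (7) and then Lemma 4 in all $m$ fields. Field $i$ now holds $\sum_{k<N}(X_i(\omega^k)\bmod Q)\,2^{kK}$.
3. Gather these $m$ fields with $\beta=B$. Since $mB\leqslant K$, the result is below $2^{NK}$, so Lemma 1(c) applies. The result has $N$ fields of width $K$, and field $k$ holds the residues of $X_0(\omega^k),\dots,X_{m-1}(\omega^k)$ side by side.
4. Apply (6) in all $N$ fields. As $\omega^N\equiv1$, field $k$ becomes $N^{-1}Y(\omega^k)\bmod Q$.
5. Apply Lemma 4 with $\omega^{-1}$ in place of $\omega$. By (5), field $j$ becomes $y_j\bmod Q$, which is $y_j$. The whole number is now $Y(2^K)$.
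6. Reduce modulo the constant $2^N-1$. By (4) and (9), the result is $P(x_0,\dots,x_{m-1})$.

Each step is scalar and has absolutely bounded length. The width is $O(mNK)=d\,m^{O(1)}$. ∎

The permutation of the bits never has to be undone separately. Step 6 restores the order and propagates the carries at the same time.

### 4.6 Multiple iterations at the price of one

Fix a refinable function $f$. From here on, implied constants may depend on $f$. By adding an integer to $f$ and translating $\Phi$ to match, we may assume that every component of $f$ is at least $1$. An *$n$-bit approximation* is a vector $y$ of fixed point numbers with $n+2$ fractional bits such that $|y-f(x)|\leqslant2^{-n}$.

**Lemma 6.** *There are positive integers $n_0$ and $c$, depending only on $f$, with the following property. Let $n\geqslant n_0$ and $t\geqslant1$ be integers, and put $n'=2^tn$. From an $n$-bit approximation and the leading $n'+O(1)$ bits of $x$, an $n'$-bit approximation can be computed by a scalar program of length $O(1)$ and width at most*

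$$n'\,(2^t\log n')^c. \tag{10}$$

*When $t=1$, it can also be computed by a general program of length $O(1)$ and width $O(n')$.*

*Proof.* **Accuracy.** Let $x'$ be $x$ truncated to $s=n'+c_0$ fractional bits. As $f$ is Lipschitz, a suitable constant $c_0\geqslant2$ ensures $|f(x')-f(x)|\leqslant2^{-n'-2}$.

Starting from the given approximation, consider $g=t+2$ exact iterations of $y\mapsto\Phi(x',y)$. Let $e_i$ be the distance of the $i$th iterate from $f(x')$. Then $e_0\leqslant2^{1-n}$, so $Ce_0\leqslant2^{-n/2}$ if $n_0\geqslant2$ is large enough. By (2) we have $Ce_{i+1}\leqslant(Ce_i)^2$ at every step. Hence

$$e_g\leqslant2^{-n2^{g-1}}=2^{-2n'}\leqslant2^{-n'-2}.$$

Truncating the last iterate to $n'+2$ fractional bits leaves a total error of at most $3\cdot2^{-n'-2}$, as required.

**Cost.** Let $\Delta\geqslant2$ bound the degree of $\Phi$, and let $\kappa$ be a positive common denominator of its coefficients. Writing $(x',y)=(X/Z,Y/Z)$, one iteration is the homogeneous integer map

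$$H(X,Y,Z)=\big(\kappa XZ^{\Delta-1},\ \kappa Z^\Delta\,\Phi(X/Z,Y/Z),\ \kappa Z^\Delta\big).$$

We start with $Z=2^s$, so all coordinates are non-negative integers of at most $d=n'+O(1)$ bits.

Let $A\geqslant2$ bound the sum of the absolute values of the coefficients in each component of $H$. Each component of the $g$-fold iterate of $H$ has degree $\Delta^g$ and at most $(\Delta^g+1)^{k+l}$ terms. By induction on $g$, its coefficients have absolute sum at most

$$A^{1+\Delta+\dots+\Delta^{g-1}}\leqslant A^{\Delta^g}.$$

Proposition 5 therefore evaluates its positive and negative parts, with $m=2^{O(t)}+\lceil\log d\rceil$. Their difference is positive, because the last iterate is close to $f(x')$.

The final value of $Z$ does not depend on the input. The truncated quotient $Y/Z$ is thus obtained from Lemma 1(a). The whole program has length $O(1)$ and width $d\,m^{O(1)}$, which gives (10).

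When $t=1$, we may instead evaluate $H$ three times by ordinary multiplication, in width $O(n')$. ∎

## 5 Main result

It remains to choose each $t$ so that the width (10) fits in a word. Take $n_0$ to be a power of two. The resulting procedure is Algorithm 1. Its values of $n$ and $t$ do not depend on $x$, so the loop is unrolled in advance.

**Algorithm 1** Evaluate a refinable function to $n^*$ bits

> 1. $J=\lfloor\log w-c\log\log w\rfloor$
> 2. $n=n_0$
> 3. $y=$ an $n_0$-bit approximation, selected by the leading bits of $x$
> 4. **while** $n<n^*$
> 5. &emsp; $t=\max\big(1,\ \lfloor(J-\log n)/(c+1)\rfloor\big)$
> 6. &emsp; refine $y$ to $2^tn$ bits by Lemma 6, using the general program if $t=1$
> 7. &emsp; $n=2^tn$
> 8. **return** $y$

**Theorem 1.** *Let $f$ be a fixed refinable function, and let its argument $x\in[1,2)^k$ be given with at most $w$ fractional bits. On the machine of Section 4.1:*

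*(a) For any fixed $\lambda>0$, the value $f(x)$ can be computed with error at most $2^{-\lambda w}$ in $O(\log\log w)$ instructions.*

*(b) For $0<\varepsilon\leqslant\frac12$, it can be computed with error at most $2^{-w^{1-\varepsilon}}$ in $O(\log(1/\varepsilon))$ instructions. The implied constant is independent of $\varepsilon$ and $w$.*

*Proof.* We may assume that $w$ is large. Since $f$ is Lipschitz, line 3 selects among constantly many constants and costs $O(1)$.

We first check that each pass costs $O(1)$ machine instructions. When $t=1$ the width is $O(n^*)=O(w)$. When $t\geqslant2$ we have $n2^{(c+1)t}\leqslant2^J$, so (10) is at most

$$n\,2^{(c+1)t}(\log w)^c\leqslant2^J(\log w)^c\leqslant w .$$

To count the passes, put $\gamma=J-\log n$. While $\gamma\geqslant c+1$ we have $t\geqslant\gamma/(2c+2)$, so each pass multiplies $\gamma$ by at most $1-1/(2c+2)$. Initially $\gamma\leqslant\log w$. After $O(\log\log w)$ passes, therefore, either the loop has ended or $\gamma\leqslant c$. In the latter case

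$$n\geqslant\frac{w}{2^{c+1}(\log w)^c}.$$

Another $c\log\log w+O(1)$ doublings reach $n^*=\lambda w$. This proves (a).

For (b), suppose first that $\frac\varepsilon2\log w\geqslant c\log\log w+c+1$. Then $O(\log(1/\varepsilon))$ passes suffice to bring $\gamma$ down to at most $\frac\varepsilon2\log w$. At that point $\log n=J-\gamma\geqslant(1-\varepsilon)\log w$. In the remaining case $1/\varepsilon=\Omega(\log w/\log\log w)$. Then $\log\log w=O(\log(1/\varepsilon))$, and (a) applies. ∎

## 6 Exact results

**Theorem 2.** *On the machine of Section 4.1, each of the following takes $O(\log\log w)$ instructions.*

*(a) The correctly rounded value of $x^\alpha$, for a fixed rational $\alpha$, in a binary floating point format which fits in a word. Here $x$ is positive and normal, $x^\alpha$ lies in the normal range, and any IEEE 754 rounding mode may be used.*

*(b) The quotient and remainder of one word by a non-zero word, and $\lfloor x^{1/b}\rfloor$ for a word $x$ and a fixed positive integer $b$.*

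*(c) The inverse of an odd word modulo $2^w$.*

The three parts are proved in turn below.

### 6.1 Application to rational powers

Write $\alpha=a/b$, now with $a\in\mathbb Z$ and $b\in\mathbb Z^+$. Read $x=2^E\mu$, with $1\leqslant\mu<2$, from the bit pattern. Division by the constant $b$, after adding a suitable multiple of $b$, gives $aE=bE'+r$ with $0\leqslant r<b$. Thus

$$x^\alpha=2^{E'}v,\qquad v=2^{r/b}\mu^\alpha,$$

and $v$ lies between two positive constants. Choose $s=w+O(1)$, with $s\geqslant w$, so that $V=\lfloor2^sv\rfloor$ always has at least $w+2$ bits.

Theorem 1 gives $\mu^\alpha$ to $2w$ bits. If $\alpha\geqslant0$, we compute $\mu^{\alpha-j}$ for a fixed integer $j>\alpha$ and multiply by $\mu^j$. Multiplication by one of $b$ stored approximations to $2^{r/b}$ then determines $V$ up to $\pm1$.

We test each of the three candidates $V'$ by comparing $V'^{\,b}$ with $2^{sb+r}\mu^a$. After clearing denominators, this takes $O(1)$ exact operations of width $O(w)$. The tests identify $V$ and tell us whether $V=2^sv$. These two pieces of information determine the rounded significand. Since $V$ has only $O(1)$ possible lengths, rounding and packing cost $O(1)$. This proves (a).

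### 6.2 Application to integer division and roots

The position of the leading bit of a word can be found in $O(1)$ instructions, using constants which depend on $w$ [Fredman and Willard 1993]. A non-zero word $x$ can therefore be written as $2^E\mu$ with $1\leqslant\mu<2$.

Let $y$ approximate $1/\mu$ to within $2^{-w-1}$. For any word $u$, the number $2^{-E}uy$ is within $\frac12$ of $u/x$. Its floor is within $1$ of the quotient, and multiplying back by $x$ identifies the quotient and remainder.

For the root, apply Section 6.1 with $\alpha=1/b$. Then $\lfloor x^{1/b}\rfloor=\lfloor V/2^{s-E'}\rfloor$, and the case $x=0$ is selected separately. This proves (b).

It follows that a word RAM algorithm which takes $\ell$ steps using division can be run in $O(\ell\log\log w)$ steps without it, once the constants for $w$ are supplied.

### 6.3 Application to inverses modulo $2^w$

Suppose that $xy\equiv1\pmod{2^n}$. For odd $x$ this holds initially with $n=y=1$. For $n'=2^tn$, put

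$$e=(1-xy)\bmod2^{n'},\qquad y'=y\,(1+e+\dots+e^{2^t-1})\bmod2^{n'} .$$

Since $2^n$ divides $e$, we have $xy'\equiv1-e^{2^t}\equiv1\pmod{2^{n'}}$. The number $e$ is found by ordinary multiplication. Proposition 5, with $d=n'$ and $m=2^t+\lceil\log n'\rceil$, then evaluates $y'$ within a width of the form (10). The schedule of Algorithm 1 applies unchanged. This proves (c). ∎

## 7 Arbitrary real powers

A variable real exponent is not covered by Theorem 1. However, the program of Proposition 5 is scalar, so many copies of it can run side by side. We use this to flatten the splitting method of Brent [1976], with the series recurrences of Haible and Papanikolaou [1998], to constantly many levels.

**Theorem 3.** *Fix $0<\varepsilon\leqslant\frac12$. For fixed point arguments with at most $w$ fractional bits, each of*

$$e^x\ \ (0\leqslant x<1),\qquad\ln x\ \ (1\leqslant x<2),\qquad x^y\ \ (1\leqslant x<2,\ |y|\leqslant1)$$

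*can be computed with error at most $2^{-w^{1-\varepsilon}}$ on the machine of Section 4.1, in a number of instructions depending only on $\varepsilon$.*

*Proof.* Assume that $w$ is large. Put $n=\lceil2w^{1-\varepsilon}\rceil$, so that an error of $O(2^{-n})$ suffices. Put $m=\lceil w^\eta\rceil$, where $\eta>0$ will be chosen as a small multiple of $\varepsilon$.

**Reduction to series.** Let $x_j$ be $x$ truncated to $m^j$ fractional bits, and let $x_{-1}=\lfloor x\rfloor$. Let $j^*=O(1/\eta)$ be the first index with $m^{j^*}\geqslant n$. We may replace $x$ by $x_{j^*}$, and we have

$$e^{x_{j^*}}=\prod_{j=0}^{j^*}e^{\rho_j}\quad\text{with }\rho_j=x_j-x_{j-1},$$

$$\ln x_{j^*}=-\sum_{j=0}^{j^*}\ln(1-\rho_j)\quad\text{with }\rho_j=\frac{x_j-x_{j-1}}{x_j}.$$

Fix $j$. In either case $\rho_j=u/v$ for integers $u,v<2^{m^j+1}$, and $0\leqslant\rho_j\leqslant\min(\frac12,2^{-m^{j-1}})$.

Let $M$ be the least power of $m$ which is at least $n/m^{j-1}$, so that $M\leqslant nm^{2-j}$. To within $2^{-n}$, both $e^{\rho_j}-1$ and $-\ln(1-\rho_j)$ have the form

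$$\sum_{i<M}\ \prod_{h=0}^{i}\frac{a_hu}{b_hv}, \tag{11}$$

where $b_h=h+1$. For the exponential $a_h=1$, and for the logarithm $a_h=\max(1,h)$.

**Summing a series.** For a block $I$ of consecutive indices, define the integers

$$U_I=\prod_{h\in I}a_hu,\qquad V_I=\prod_{h\in I}b_hv,\qquad S_I=V_I\sum_{i\in I}\ \prod_{h\in I,\ h\leqslant i}\frac{a_hu}{b_hv}.$$

Put $s=m^j+\lceil\log M\rceil+2$. Each factor $a_hu$ or $b_hv$ is below $2^{s-1}$, so all three integers are below $2^{s|I|}$. For large $w$ we have $s\leqslant m^{j+1}$, and hence $sM\leqslant nm^3$.

If $I$ is the union of $m$ consecutive blocks with triples $(U_i,V_i,S_i)$, then

$$U_I=\prod_{i=1}^mU_i,\qquad V_I=\prod_{i=1}^mV_i,\qquad S_I=\sum_{i=1}^mU_1\cdots U_{i-1}\,S_i\,V_{i+1}\cdots V_m. \tag{12}$$

These polynomials satisfy the hypotheses of Proposition 5 with parameter $3m$, since $3m\geqslant\log(sM)$ for large $w$.

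Let $c_3$ be a sufficiently large absolute constant. Give each block $I$ a field of width $s|I|m^{c_3}$, holding $\langle U_I,V_I,S_I\rangle_{s|I|}$. The field of a merged block is then exactly the union of the fields of its parts.

To set up the $M$ single-index blocks, copy $u$ and $v$ into every field by multiplication by a constant. Add a constant holding the $a_h$ and $b_h$, and form the products by Proposition 5 and Lemma 2.

To merge $m$ blocks, gather their triples by Lemma 1(c), evaluate (12) by Proposition 5, and pack the three results. This is a scalar program of constant length, whose width is at most a constant times that of the merged field. By Lemma 2, all merges at one level can be done together in constant length.

There are $\log_mM=O(1/\eta)$ levels, and the width is $O(nm^{c_3+3})$. Taking $\eta=\varepsilon/(c_3+3)$ makes this $O(w)$.

**Finishing.** The sum (11) is $S_I/V_I\leqslant1$ for the full block $I$. Normalise $V_I$ as in Section 6.2, truncate it to $w$ bits, and find its reciprocal to $n$ bits by Theorem 1(b). This costs $O(\log(1/\varepsilon))$, since $n\leqslant w^{1-\varepsilon/2}$. Ordinary arithmetic now combines the $j^*+1$ series to give $e^x$ or $\ln x$. Finally $x^{|y|}=e^{|y|\ln x}$, and one more reciprocal handles negative $y$. ∎

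## 8 Implementation details

### 8.1 Calculation of the magic constants

Each instruction uses at most one constant, so the code of Theorem 2 stores $O(\log\log w)$ words. All of them can be computed in time polynomial in $w$. The primes and primitive roots are found by direct search, the iterates of $H$ by expansion, and the threshold circuits by the Fact of Section 4.3. The remaining constants are given by explicit formulae above.

### 8.2 Limitations

The implied constants are large, chiefly because of the threshold circuits. We do not suggest that the code competes with Day's at 32 or 64 bits. The theorems count word instructions and give no improvement in bit complexity.

We have not shown that $O(\log\log w)$ is optimal. Whether a full-precision reciprocal can be found in constantly many instructions remains open, as does the extension of Theorem 3 to full precision at a cost of $O(\log\log w)$.

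## Appendix A Lower bound for the standard algorithm

This is the classical degree argument. Let $f(x)=x^{-\alpha}$ with $\alpha=a/b>0$. The coarse approximation $y_0$ has at most $a+2$ linear pieces on $[1,2]$, so it is linear on some interval of length $\nu=1/(a+2)$. On that interval, an exact computation from $x$ and $y_0$ using additions, subtractions and $k$ multiplications produces a polynomial of degree at most $D=2^k$.

The best uniform approximation of degree at most $D$ interpolates $f$ at $D+1$ points, by equioscillation. The interpolation error formula and Chebyshev's bound for monic polynomials show that its error is at least

$$2\Big(\frac\nu4\Big)^{D+1}\min_{[1,2]}\frac{|f^{(D+1)}|}{(D+1)!}\ \geqslant\ 2^{1-\alpha}\Big(\frac{\nu\min(1,\alpha)}8\Big)^{D+1}.$$

An error of at most $2^{-n}$ therefore forces $n=O(2^k)$, that is, $k\geqslant\log n-O(1)$.

## Appendix B Proof that simple algebraic branches are refinable

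Let $F(x,y)$ be a polynomial with rational coefficients. Let $\varphi:[1,2]^k\to\mathbb R$ be continuous, with $F(x,\varphi(x))=0$ and $F_y(x,\varphi(x))\neq0$ throughout. Put

$$f(x)=\big(\varphi(x),\ 1/F_y(x,\varphi(x))\big).$$

By the implicit function theorem and compactness, $f$ is Lipschitz. Consider the familiar division-free form of Newton's method,

$$y'=y-zF(x,y),\qquad z'=z\big(2-zF_y(x,y')\big).$$

This is a polynomial map. Suppose that $(y,z)$ is within a small distance $e$ of $f(x)$. Taylor's theorem gives $y'-\varphi(x)=O(e^2)$, and hence $F_y(x,y')=F_y(x,\varphi(x))+O(e^2)$. Also

$$1-z'F_y(x,y')=\big(1-zF_y(x,y')\big)^2=O(e^2).$$

It follows that $z'-1/F_y(x,\varphi(x))=O(e^2)$. All these estimates are uniform in $x$, so (2) holds and Theorem 1 applies to $\varphi$.
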